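# Sharp Generalization Bounds for the Error Profile of an Unseen Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is used in one new domain at a time, yet the bounds for kernel domain generalization control only its error averaged over domains and classes. We prove a multi-class margin bound for every monotone $L$-Lipschitz function of the class-wise errors in the target domain. With $m$ source domains, $c$ classes and squared norm-to-margin ratio $K$, the deviation caused by sampling the domains, at risk level $p$ and confidence $1-\delta$, is of order $\sqrt{p\{K\log(cL/p)+\log\delta^{-1}\}/m}$. A lower bound with Gaussian kernels matches this order jointly in all parameters. For the average error, the result improves the bounds of Tong et al. (2023) and Deshmukh et al. (2019): it gives fast rates, and the within-domain sample size has only an exponentially small effect. The same bound holds for the worst class, and a version holds for all quantiles of the target error.

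## 1. Introduction

In domain generalization (DG), a classifier is trained on several source domains and applied to a domain that supplied no training data (Blanchard et al., 2011). The domains are modeled as draws from a common super distribution. A generalization bound must therefore account for two stages of sampling, between and within the domains.

Bounds for kernel DG were given by Blanchard et al. (2011; 2021) for scalar scores, and by Deshmukh et al. (2019) and Tong et al. (2023) for $c$ classes. See Wang et al. (2026) for a recent analysis under geometric assumptions on the domains. Suppose there are $m$ domains with $\bar n$ observations per class, and let $K$ be the squared ratio of the norm bound to the margin. With the kernel constants held fixed, the leading terms in Theorem 1 of Tong et al. (2023) have order

$$\sqrt{K\log(cm/\delta)/\bar n}+\sqrt{cK/m}.\tag{1}$$

For $n$ observations per domain and any loss that is Lipschitz in the maximum norm, Deshmukh et al. (2019) obtain

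$$\sqrt{K\log(m/\delta)/n}+\sqrt{K/m}\,\big\{\log^{3/2}(cm)+\sqrt{\log\delta^{-1}}\big\}.\tag{2}$$

Neither bound improves when the training loss is small. For binary halfspaces and one stage of sampling, the optimal improvement is known (Grønlund et al., 2020; Larsen & Schalburg, 2025).

A further weakness of (1) and (2) is that an average can hide the failure of a whole class or a whole group of domains. Eastwood et al. (2022) therefore studied quantiles of the error across domains. Dwork et al. (2025) considered classifiers whose error is at most $\tau$ on every source. They bounded the fraction of domains with error above $\tau+\alpha$ by $O\{(d\log^2m+\log\delta^{-1})/m\}$, where $d$ is their domain shattering dimension. They also showed that $d$ is at most of order $\log\alpha^{-1}$ times the VC dimension, but the latter is infinite for Gaussian kernel classes.

We treat these questions together by bounding any monotone $L$-Lipschitz function of the vector of class-wise errors. A contraction argument would multiply the between-domain term by $L$. We show that $L$ enters this term only through its logarithm, and that the resulting order is optimal. The main tool is a surrogate loss, built by successive clipping, that lies exactly between two margin losses and can be compared with a sum of Brownian motions.

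Section 2 sets up the problem and Section 3 constructs the surrogate. Section 4 states the generalization bound, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the supplementary material (SM) that follows.

## 2. Framework of the DG problem

We write $C$ for absolute constants that may change between occurrences, $I(\cdot)$ for an indicator, and $\bar u$ for the mean of the coordinates of a vector $\boldsymbol u$.

### 2.1. Sampling and score functions

Let $P^{(1)},\dots,P^{(m)}$ and the target $P$ be IID from a super distribution $\mathscr P$ of laws on $\mathcal X\times\{1,\dots,c\}$, where $c\ge2$. Write $P_j=P_{X|Y=j}$. A sample $S$ from a domain $P$ consists of independent $\boldsymbol x_{j,i}\sim P_j$ for $j\le c$ and $i\le\bar n$. The source samples $S_1,\dots,S_m$ are thus IID. We use $\mathbb P$ for expectation under their common law and $\mathbb P_m$ for their empirical average.

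An observation of class $j$ is extended to $(Q_j,\boldsymbol x)$, and two conventions are covered:

- $Q_j=P_j$, as in the empirical loss of Tong et al. (2023). We then put $n_*=\bar n$.
- $Q_j=c^{-1}\sum_{j'}P_{j'}$, the marginal of the balanced domain. We then put $n_*=c\bar n$.

In both cases the empirical version $\hat Q_j$ is based on $n_*$ observations.

Let $\mu_Q$ be the mean embedding of $Q$ under a kernel $k_2$. We use the product kernel $\bar k((Q,\boldsymbol x),(Q',\boldsymbol x'))=\mathfrak K(\mu_Q,\mu_{Q'})k_1(\boldsymbol x,\boldsymbol x')$ and the score functions

$$\mathcal G=\Big\{g:\ \sum_{y=1}^c\|g(\cdot,y)\|_{\mathcal H_{\bar k}}^2\le B^2\Big\}.$$

For $B=q\Lambda$, this contains the class of Tong et al. (2023) with $q$ extracted features, whose matrix norm we read as the Hilbert–Schmidt norm. The two classes coincide when $q\ge c$ and the feature directions are unrestricted. The margin is $r_g(\tilde{\boldsymbol x},y)=g(\tilde{\boldsymbol x},y)-\max_{y'\ne y}g(\tilde{\boldsymbol x},y')$.

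**Assumption 1.** The kernels $k_1,k_2,\mathfrak K$ are measurable, have separable reproducing kernel Hilbert spaces, and are bounded by $U_1^2,U_2^2,U_{\mathfrak K}^2$. The feature map of $\mathfrak K$ is $L_{\mathfrak K}$-Lipschitz.

This is weaker than Assumption 2 of Tong et al. (2023), as universality and compactness are not needed. For a margin $\rho>0$, put

$$K=\max\Big\{1,\ \frac{B^2U_1^2\max(U_{\mathfrak K},U_2L_{\mathfrak K})^2}{\rho^2}\Big\},\qquad \eta=\min\Big\{1,\ \exp\Big(1-\frac{n_*}{288K}\Big)\Big\}.\tag{3}$$

### 2.2. Error profiles and criteria

**Definition 1** (error profiles). The error profile $\boldsymbol R(g,P)$ and the empirical profile $\hat{\boldsymbol R}^\rho(g,S)$ are the vectors in $[0,1]^c$ with coordinates

$$R_j(g,P)=P_j\{\boldsymbol x:r_g((Q_j,\boldsymbol x),j)\le0\},\qquad \hat R_j^\rho(g,S)=\frac1{\bar n}\sum_{i=1}^{\bar n}I\{r_g((\hat Q_j,\boldsymbol x_{j,i}),j)\le\rho\}.$$

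**Definition 2** (criterion). For $L\ge1$, an $L$-criterion is a function $\Phi:[0,1]^c\to[0,1]$ that is nondecreasing in each coordinate and $L$-Lipschitz in the maximum norm. Its risk and empirical margin loss are

$$R_\Phi(g)=E_{P\sim\mathscr P}\,\Phi\{\boldsymbol R(g,P)\},\qquad \hat R_\Phi^\rho(g)=\mathbb P_mh_g^\rho,\quad\text{where } h_g^\rho(S)=\Phi\{\hat{\boldsymbol R}^\rho(g,S)\}.$$

The choice $\Phi(\boldsymbol u)=\bar u$ gives the class-balanced risk $R(g)$ bounded by Tong et al. (2023). The choice $\max_ju_j$ gives the error of the worst class, which may differ between domains. Both have $L=1$. The criterion $\min\{1,L(\bar u-\tau)_+\}$ detects, to resolution $1/L$, whether the error in a domain exceeds $\tau$.

## 3. Surrogate losses

We construct a loss that lies between two margin losses and has small complexity. A first step achieves this approximately, and a second step removes the approximation error. Assumption 1 is in force and $\Phi$ is a fixed $L$-criterion.

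### 3.1. Gaussian perturbation

The first step is the PAC-Bayesian perturbation of Langford & Shawe-Taylor (2002) and McAllester (2003), applied to a whole domain at once.

**Lemma 1.** *Fix $u\in\mathbb R$. There are functions $Z_v(S)\in[0,1]$ and, for each $\varepsilon\in(0,1]$ and $g\in\mathcal G$, a law $\Pi_g^\varepsilon$ of the index $v$, such that for every $S$*

$$\mathrm{KL}(\Pi_g^\varepsilon\|\Pi_0^\varepsilon)\le512K\log(ecL/\varepsilon),\qquad E_{v\sim\Pi_g^\varepsilon}\,\mathrm{dist}\big(Z_v(S),[h_g^u(S),h_g^{u+\rho/4}(S)]\big)\le\varepsilon.\tag{4}$$

Using a single perturbation would force $\varepsilon$ to decrease with $m$, at the cost of a superfluous $\log m$.

### 3.2. Successive clipping

Fix $p\in(0,1]$, take $u=\rho/2$, and let $\varepsilon_l=16^{-l}p$. Write $E_g^l$ for expectation over $v\sim\Pi_g^{\varepsilon_l}$ and "med" for the median of three numbers. Define functions of $S$ by

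$$\psi_g^0=E_g^0Z_v,\qquad \psi_g^l=E_g^l\,\mathrm{med}\big(\psi_g^{l-1}-\varepsilon_{l-1},\ Z_v,\ \psi_g^{l-1}+\varepsilon_{l-1}\big),\quad l\ge1.\tag{5}$$

Each finer perturbation may change the current value only by the error that can still remain.

**Proposition 1.** *The limit $\psi_g=\lim_l\psi_g^l$ exists and satisfies $h_g^{\rho/2}\le\psi_g\le h_g^{3\rho/4}$. Let $D=K\log(ecL/p)$ and $\mathcal G_p=\{g\in\mathcal G:\mathbb Ph_g^{3\rho/4}\le7p\}$. If $D\le mp$, then*

$$E\sup_{g\in\mathcal G_p}(\mathbb P-\mathbb P_m)\psi_g\le C\sqrt{pD/m}.$$

PAC-Bayesian arguments were combined with chaining by Audibert & Bousquet (2007), and Zou (2026) used chaining to remove logarithms for binary partial concept classes. Here only an interval of admissible values is specified, and successive perturbations need not be close to each other. The clipping in (5) forces them to converge.

## 4. Generalization bound

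For $\delta\in(0,1)$ and $p\in(0,1]$, let

$$\Delta(p)=\frac{K\log(ecL/p)+\log\delta^{-1}}m,\tag{6}$$

with $p\Delta(p)=0$ at $p=0$.

**Theorem 1.** *Suppose Assumption 1 holds and $\Phi$ is an $L$-criterion. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$p\le\hat R_\Phi^\rho(g)+C\sqrt{p\,\Delta(p)}\tag{7}$$

*for each of the following values of $p$:*

1. $p=\big\{R_\Phi(g)-c\eta-L\sqrt{\log(2c)/(2\bar n)}\big\}_+$;
2. $p=E\,\Phi\{(1-\eta)\boldsymbol R(g,P)\}$, *provided that $\Phi$ is convex.*

*Moreover, writing $\hat R=\hat R_\Phi^\rho(g)$, inequality (7) implies*

$$p\le\hat R+C\Big\{\sqrt{\hat R\,\Delta(\hat R)}+\Delta\big(\min(1,K/m)\big)\Big\}.\tag{8}$$

For both the average error and the worst-class error, part 2 applies with $L=1$ and $p=(1-\eta)R_\Phi(g)$. The first terms of (1) and (2) are thus replaced by a factor that tends to one exponentially in $n_*/K$ and is free of $m$ and $\delta$. For example, if $n_*\ge576K$ and $m\ge K$, every $g$ with zero empirical margin loss has

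$$E\max_jR_j(g,P)\le C\,\frac{K\log(ecm/K)+\log\delta^{-1}}m.$$

This tends to zero as $m\to\infty$ with $\bar n$ fixed, whereas (1) diverges.

Tong et al. (2023) use the smaller empirical loss $\hat R_{n,\rho}(g)$, which averages the ramp $\min\{1,(1-r_g/\rho)_+\}$ over all observations. The improvement carries over to that loss.

**Corollary 1.** *Under Assumption 1, with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$R(g)\le\hat R_{n,\rho}(g)+C\bigg[\sqrt{\frac K{n_*}}+\min\Big\{\sqrt c,\ \sqrt{\log c}\,\log\big(2\min(m,n_*)\big)\Big\}\sqrt{\frac Km}+\sqrt{\frac{\log\delta^{-1}}m}\bigg].$$

For one stage of sampling, logarithmic factors of this form appear in a bound of Zhivotovskiy (Attias & Kontorovich, 2024, Theorem 6). The confidence term of Tong et al. (2023) has $cm$ in place of $m$. That gain requires more than IID domains: Theorem 2 below, with $\log\delta^{-1}$ much larger than $cK$, shows that it fails in general.

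Because $L$ enters (6) logarithmically, we can also bound the whole distribution of the target error $\bar R(g,P)$. Let $T_\tau(g)=\mathscr P\{\bar R(g,P)>\tau\}$. Let $\hat T_\tau(g)$ be the fraction of sources for which the mean of $\hat{\boldsymbol R}^\rho(g,S_s)$ exceeds $\tau$.

**Corollary 2.** *Suppose Assumption 1 holds. Let $\alpha\in(0,1]$, $L=3/\alpha$ and $\eta_\alpha=c\eta+\exp(-2c\bar n\alpha^2/9)$. With probability at least $1-\delta$, for all $g\in\mathcal G$ and all $\tau\in[0,1]$, inequalities (7) and (8) hold with $p=(1-\eta_\alpha)_+T_{\tau+\alpha}(g)$ and with $\hat T_\tau(g)$ as the empirical loss.*

## 5. Lower bounds

The lower bounds hold for Gaussian kernels, the kernels used in the experiments of Tong et al. (2023). Throughout, $C_0$ is a sufficiently large absolute constant.

**Assumption 2.** The space $\mathcal X$ is a Euclidean unit sphere whose dimension is sufficiently large in terms of the other parameters. The kernels $k_1,k_2,\mathfrak K$ all have the form $\exp(-\|a-a'\|^2/2)$, and $K=B^2/\rho^2\ge C_0c$.

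Up to its constant, the last condition is needed for a useful classifier. Among the classes having an observation with margin above $\rho$, the score functions are more than $\rho$ apart. There are therefore at most $4K+1$ such classes.

### 5.1. Optimality of the generalization bound

**Theorem 2.** *Suppose Assumption 2 holds, and let $m,\bar n\ge1$.*

1. *Let $L\ge1$, $\Phi(\boldsymbol u)=\min(1,L\bar u)$, $0<p\le1/C_0$ and $0<\delta\le1/6$. There is a $\mathscr P$ under which, with probability at least $\delta$, some $g\in\mathcal G$ has*
$$R_\Phi(g)=p,\qquad \hat R_\Phi^\rho(g)\le\big\{p-C_0^{-1}\sqrt{p\Delta(p)}\big\}_+.$$
2. *For $\Phi(\boldsymbol u)=\bar u$, there are $\mathscr P$ and $g\in\mathcal G$ with $R(g)\ge1/2$ and*
$$E\hat R_\Phi^\rho(g)\le\big[1-\exp\{-C_0(1+n_*/K)\}\big]R(g).$$

Part 1 holds for arbitrarily large $\bar n$. Hence (7) has the optimal order jointly in $m,c,K,L,p$ and $\delta$, including for the average error ($L=1$). Part 2 shows that the exponent in $\eta$ has the optimal order.

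### 5.2. Number of source domains

The logarithm of the resolution is also necessary for learning algorithms. Call $\mathscr P$ *$\tau$-feasible* if some $g^*\in\mathcal G$ satisfies $c^{-1}\sum_jP_j\{r_{g^*}((Q_j,\boldsymbol x),j)\le2\rho\}\le\tau$ for almost every $P$.

**Theorem 3.** *Let $\alpha\in(0,1]$ and $\epsilon\in(0,1/8]$.*

1. *Suppose Assumption 1 holds, $\mathscr P$ is $\tau$-feasible, $\eta_{\alpha/2}\le\epsilon/16$, and $m\ge C[K\log\{c/(\alpha\epsilon)\}+\log\delta^{-1}]/\epsilon$. With probability at least $1-\delta$, every minimizer $\hat g$ of $\hat T_{\tau+\alpha/2}$ over $\mathcal G$ has $T_{\tau+\alpha}(\hat g)\le\epsilon$.*
2. *Suppose Assumption 2 holds, $\alpha\le1/(2c)$, and $m\le K\log\{1/(c\alpha)\}/(C_0\epsilon)$. There is a $\tau$ such that, for every $\bar n$ and every algorithm, some $\tau$-feasible $\mathscr P$ makes the output satisfy $T_{\tau+\alpha}>\epsilon$ with probability at least $3/8$. The output need not belong to $\mathcal G$.*

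For $\alpha\le\min(\epsilon,c^{-2})$, $\delta=1/4$ and large $\bar n$, the minimax number of source domains is thus of exact order $K\epsilon^{-1}\log\alpha^{-1}$.

## 6. Conclusion

We have determined the order of the uniform margin bound for monotone Lipschitz criteria in multi-class kernel DG. The worst-class error obeys the same bound as the average error, and quantiles cost only a logarithm of the resolution in the number of domains.

Several limitations remain. The constants are not optimized, and the logarithmic factors of Corollary 1 are not claimed to be sharp. The lower bounds concern the full norm ball and leave room for gains when $q<c$. The two parts of Theorem 3 differ by logarithms for larger $\alpha$.

## Supplementary Materials

We use the inequalities of Hoeffding, McDiarmid and Sudakov–Fernique in their standard forms. We also use the variational inequality $E_\Pi G\le\mathrm{KL}(\Pi\|\Pi_0)+\log E_{\Pi_0}e^G$.

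### A. Proofs for Section 3

**Proof of Lemma 1.** Put $U=U_1U_{\mathfrak K}$ and $\sigma^{-2}=512U^2\rho^{-2}\log(2Lc^2/\varepsilon)$. Expand each $g(\cdot,y)$ in an orthonormal basis, and let $\Pi_g^\varepsilon$ be the law of the array $v$ obtained by adding independent $N(0,\sigma^2)$ noise to all coefficients. Then

$$\mathrm{KL}(\Pi_g^\varepsilon\|\Pi_0^\varepsilon)\le B^2/(2\sigma^2)\le512K\log(ecL/\varepsilon).$$

At any fixed $\tilde{\boldsymbol x}$, the series defining the scores of $v$ converge almost surely; set a score to zero if its series diverges. Each score differs from that of $g$ by a centered Gaussian variable of variance at most $\sigma^2U^2$.

Let $Z_v=h_v^{u+\rho/8}$. Let $\zeta_j$ be the fraction of class-$j$ observations at which some score moves by more than $\rho/16$. Then

$$E\zeta_j\le2c\exp\{-\rho^2/(512\sigma^2U^2)\}=\varepsilon/(cL).$$

At the other observations the margin moves by at most $\rho/8$, so

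$$\hat R_j^u(g,S)-\zeta_j\le\hat R_j^{u+\rho/8}(v,S)\le\hat R_j^{u+\rho/4}(g,S)+\zeta_j.$$

Since $\Phi$ is monotone and Lipschitz, the distance in (4) is at most $L\sum_j\zeta_j$, whose mean is at most $\varepsilon$. ∎

**Proof of Proposition 1.** *Step 1: the limit.* Fix $S$ and let $J=[h_g^{\rho/2}(S),h_g^{3\rho/4}(S)]$. We claim that $\mathrm{dist}(\psi_g^l,J)\le\varepsilon_l$. For $l=0$, this follows from (4) and the convexity of $\mathrm{dist}(\cdot,J)$.

If the claim holds at $l-1$, the clipping window in (5) contains a point of $J$. The median lies between $Z_v$ and that point, so it is no farther from $J$ than $Z_v$ is. Jensen's inequality and (4) give the claim at $l$. As $|\psi_g^l-\psi_g^{l-1}|\le\varepsilon_{l-1}$, the sequence converges to a point of $J$.

*Step 2: increments.* Let $F_{g,S}^l(z)=\Pi_g^{\varepsilon_l}\{Z_v(S)>z\}$. For all $t$ and $\varepsilon>0$,

$$E_g^l\,\mathrm{med}(t-\varepsilon,Z_v,t+\varepsilon)=t-\varepsilon+\int_{t-\varepsilon}^{t+\varepsilon}F_{g,S}^l(z)\,dz.$$

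The left side is 1-Lipschitz in $t$, and $F_{g,S}^l-F_{g',S}^l$ vanishes outside $[0,1]$. With $\|\cdot\|$ the norm of $L^2[0,1]$, it follows that

$$|\psi_g^l-\psi_{g'}^l|\le|\psi_g^{l-1}-\psi_{g'}^{l-1}|+\sqrt{2\varepsilon_{l-1}}\,\|F_{g,S}^l-F_{g',S}^l\|.$$

Also $|\psi_g^0-\psi_{g'}^0|\le\|F_{g,S}^0-F_{g',S}^0\|$ and $\sqrt{2\varepsilon_{l-1}}\le6\cdot4^{-l}$. Summing and applying the Cauchy–Schwarz inequality gives

$$|\psi_g(S)-\psi_{g'}(S)|^2\le49\sum_{l\ge0}4^{-l}\|F_{g,S}^l-F_{g',S}^l\|^2.\tag{A.1}$$

Each $\Pi_g^{\varepsilon_l}$ is continuous in $g$ in total variation. Hence $\psi_g$ is continuous in $g$, uniformly in $S$, and suprema may be restricted to a countable dense subset of $\mathcal G_p$.

*Step 3: comparison.* Take independent standard Brownian motions $W_{l,s}$ and standard normal variables $\gamma_s$, independent of the data. Put

$$Y_g^l=E_g^l\sum_{s=1}^mW_{l,s}\big(Z_v(S_s)\big).$$

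Given the data, these are independent centered Gaussian processes for different $l$. Since $EW(z)W(z')=\min(z,z')$, the variance of $Y_g^l-Y_{g'}^l$ is $\sum_s\|F_{g,S_s}^l-F_{g',S_s}^l\|^2$. By (A.1), the increments of $7\sum_l2^{-l}Y_g^l$ dominate those of $\sum_s\gamma_s\psi_g(S_s)$ in variance. Symmetrization and the Sudakov–Fernique inequality yield

$$E\sup_{\mathcal G_p}(\mathbb P-\mathbb P_m)\psi_g\le\frac{\sqrt{2\pi}}mE\sup_{\mathcal G_p}\sum_s\gamma_s\psi_g(S_s)\le\frac{7\sqrt{2\pi}}m\sum_l2^{-l}E\sup_{\mathcal G_p}Y_g^l.\tag{A.2}$$

*Step 4: one level.* Let $\lambda=\sqrt{D/(mp)}\le1$. For fixed $v$, averaging over both the data and the Brownian motions gives

$$E\exp\Big\{\lambda\sum_sW_{l,s}(Z_v(S_s))\Big\}=\big(\mathbb Pe^{\lambda^2Z_v/2}\big)^m\le\exp(\lambda^2m\,\mathbb PZ_v).$$

Apply the variational inequality to $G(v)=\lambda\sum_sW_{l,s}(Z_v(S_s))-\lambda^2m\mathbb PZ_v$. Its logarithmic term does not depend on $g$, and has nonpositive mean by Jensen's inequality. By (4), the divergence is at most $512(1+3l)D$, and $E_g^l\mathbb PZ_v\le8p$ on $\mathcal G_p$. Therefore

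$$E\sup_{\mathcal G_p}Y_g^l\le512(1+3l)D/\lambda+8\lambda mp\le C(1+l)\sqrt{mpD}.$$

Substitution in (A.2) completes the proof. ∎

### B. Proofs for Section 4

Dividing (7) by $p$ shows that if it holds at one value of $p$, it holds at every smaller nonnegative value. We use this repeatedly.

**Lemma B.1.** *With probability at least $1-\delta$, (7) holds for all $g\in\mathcal G$ with $p=\mathbb Ph_g^{\rho/2}$.*

*Proof.* Fix $p\in\{1,1/2,1/4,\dots\}$ with $p\ge513\Delta(p)$. Put $D=K\log(ecL/p)$ and $x=\log\{4/(p\delta)\}$. Both are at most $m\Delta(p)$.

First use Lemma 1 with $u=3\rho/4$ and $\varepsilon=p$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $E\exp\{m(\mathbb PZ_v/2-\mathbb P_mZ_v)\}\le1$ for each $v$. By Markov's inequality and the variational inequality, with probability at least $1-e^{-x}$, every $g$ satisfies

$$E_{\Pi_g^p}\mathbb PZ_v\le2E_{\Pi_g^p}\mathbb P_mZ_v+2(512D+x)/m.$$

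The last term is at most $2p$. By (4),

$$\mathbb Ph_g^{3\rho/4}\le2\mathbb P_mh_g^\rho+5p.\tag{B.1}$$

Next we use the inequality of Bousquet (2002). For a countable class of $[0,1]$-valued functions with variances at most $\sigma^2$, the supremum $V$ of $\mathbb P-\mathbb P_m$ over the class satisfies $V\le2EV+\sqrt{2\sigma^2x/m}+4x/(3m)$ with probability at least $1-e^{-x}$. On $\mathcal G_p$, the variance of $\psi_g$ is at most $7p$. Proposition 1 therefore gives, with that probability,

$$\sup_{\mathcal G_p}(\mathbb P-\mathbb P_m)\psi_g\le C\sqrt{p\Delta(p)}.\tag{B.2}$$

The failure probabilities of (B.1) and (B.2), summed over the dyadic levels, are at most $\delta$.

Outside these failures, take $g$ with $a=\mathbb Ph_g^{\rho/2}>0$ and the dyadic $p$ with $p/2<a\le p$. If $p<513\Delta(p)$, then $a\le\sqrt{513a\Delta(a)}$. If $\mathbb P_mh_g^\rho>p$, there is nothing to prove. In the remaining case (B.1) gives $g\in\mathcal G_p$, and (B.2) gives

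$$a-\mathbb P_mh_g^\rho\le(\mathbb P-\mathbb P_m)\psi_g\le C\sqrt{2a\Delta(a)}.\qquad∎$$

**Lemma B.2.** *Let $A_j$ be the event $\|\mu_{\hat Q_j}-\mu_{Q_j}\|\le U_2/\sqrt{8K}$. On $A_j$, replacing $Q_j$ by $\hat Q_j$ changes every margin by at most $\rho/2$. Given $P$ and any one observation, $A_j$ fails with probability at most $\eta$.*

*Proof.* The difference of two score functions has norm at most $\sqrt2B$. A margin thus changes by at most

$$\sqrt2BU_1L_{\mathfrak K}\|\mu_{\hat Q_j}-\mu_{Q_j}\|\le\rho\sqrt{2K}\,\|\mu_{\hat Q_j}-\mu_{Q_j}\|/U_2,\tag{B.3}$$

which proves the first claim.

For the second, we may assume $n_*\ge288K$. The fixed observation contributes at most $2U_2/n_*$ to the embedding error. The other observations contribute a vector with expected norm at most $U_2/\sqrt{n_*}$. These two quantities sum to at most $U_2/\sqrt{32K}$. By McDiarmid's inequality, the norm exceeds its mean by $U_2/\sqrt{32K}$ with probability at most $\exp\{-n_*/(64K)\}\le\eta$. ∎

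**Proof of Theorem 1.** By Lemma B.1, it suffices to show that both values of $p$ are at most $\mathbb Ph_g^{\rho/2}$.

Let $\tilde R_j$ be the fraction of class-$j$ observations with $r_g((Q_j,\boldsymbol x_{j,i}),j)\le0$. Given $P$, it is a binomial proportion with mean $R_j$. Hoeffding's lemma gives $E\max_j(R_j-\tilde R_j)_+\le\sqrt{\log(2c)/(2\bar n)}$. On $\bigcap_jA_j$, which has probability at least $1-c\eta$, we have $h_g^{\rho/2}\ge\Phi(\tilde{\boldsymbol R})$. This proves part 1.

Conditioning on each observation in turn, Lemma B.2 gives $E(\hat R_j^{\rho/2}\mid P)\ge(1-\eta)R_j$. Jensen's inequality and monotonicity prove part 2.

Inequality (8) is immediate if $p\le\max(\hat R,K/m)$. Otherwise $\Delta(p)\le\Delta_*=\min\{\Delta(\hat R),\Delta(K/m)\}$, with $\Delta(0)=\infty$. Solving (7) as a quadratic in $\sqrt p$ gives $p\le\hat R+C\sqrt{\hat R\Delta_*}+C^2\Delta_*$. ∎

**Proof of Corollary 1.** The smaller entry of the minimum is deterministic, so the two entries can be treated separately.

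Take $\Phi(\boldsymbol u)=\bar u$ and $J=\lceil\log_2\{2\min(m,n_*)\}\rceil$. The ramp equals $\int_0^1I(r_g\le t\rho)\,dt$, so $\hat R_{n,\rho}\ge\sum_{k=1}^J2^{-k}\hat R_\Phi^{2^{-k}\rho}$. Theorem 1, with margin $2^{-k}\rho$ and failure probability $2^{-k}\delta$, gives

$$R(g)\le\hat R_\Phi^{2^{-k}\rho}(g)+\min\Big(1,\frac{288\cdot4^kK}{n_*}\Big)+C\sqrt{\frac{4^kK\log c+\log\delta^{-1}}m}.$$

Multiply by $2^{-k}$ and sum over $k\le J$. The middle terms sum to at most $C\sqrt{K/n_*}$, and the missing weight is $2^{-J}\le1/\min(m,n_*)$. This gives the logarithmic entry.

For the entry $\sqrt c$, (B.3) gives $R(g)\le E\hat R_{n,\rho}(g)+\sqrt{2K/n_*}$. Symmetrize over the domains, and move the average over $(j,i)$ outside the supremum. Maurer's (2016) inequality states that

$$E\sup_f\sum_s\xi_s\ell_s(f(z_s))\le\sqrt2M\,E\sup_f\sum_{s,y}\xi_{s,y}f_y(z_s)$$

for Euclidean $M$-Lipschitz functions $\ell_s$ and independent random signs $\xi$. With $M=\sqrt2/\rho$, it bounds $E\sup_g(E\hat R_{n,\rho}-\hat R_{n,\rho})$ by $4\sqrt{cK/m}$. McDiarmid's inequality adds $\sqrt{\log\delta^{-1}/(2m)}$. ∎

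**Proof of Corollary 2.** Apply Lemma B.1 to $\Phi_t(\boldsymbol u)=\min\{1,3(\bar u-t)_+/\alpha\}$ for all multiples $t\in[0,1]$ of $\alpha/3$. The union bound costs $\log(4/\alpha)$, which is absorbed in (6).

We may assume $\tau+\alpha\le1$. Choose $t\in[\tau,\tau+\alpha/3)$, so that $\hat R_{\Phi_t}^\rho\le\hat T_\tau$. Suppose $\bar R(g,P)>\tau+\alpha$. By Hoeffding's inequality and Lemma B.2, with conditional probability at least $1-\eta_\alpha$, all $A_j$ hold and the mean of $\tilde{\boldsymbol R}$ is at least $\tau+2\alpha/3$. On this event $h_g^{\rho/2}=1$. Hence $\mathbb Ph_g^{\rho/2}\ge(1-\eta_\alpha)_+T_{\tau+\alpha}(g)$. ∎

### C. Proofs for Section 5

Let $\kappa=\lfloor K/1100\rfloor\ge c$, and let $\boldsymbol e$ with any subscript denote orthonormal vectors. By the power series of the Gaussian kernel, the function $e^{-\|x\|^2/2}(a+\langle w,x\rangle)$ has squared RKHS norm at most $a^2+\|w\|^2$. In particular:

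- On the unit sphere, $a+\langle\boldsymbol w,\boldsymbol x\rangle$ has squared norm at most $e(a^2+\|\boldsymbol w\|^2)$.
- The function $\omega(Q)=\mathfrak K(0,\mu_Q)$ has norm at most one and takes values in $[e^{-1/2},1]$.

#### C.1. Three families of domains

Consider a finite family of laws $\nu_a$ on a unit sphere. Call a set $\mathcal E$ of indices *realizable* if there are $\boldsymbol w_1,\dots,\boldsymbol w_k$, with $k\le c/2$ and $\sum_y\|\boldsymbol w_y\|^2\le\kappa$, such that

$$\nu_a\{\max_y\langle\boldsymbol w_y,\boldsymbol z\rangle\ge1\}\ge1/L\quad(a\in\mathcal E),\qquad \nu_a\{\max_y\langle\boldsymbol w_y,\boldsymbol z\rangle\le1/2\}=1\quad(a\notin\mathcal E).$$

We may always add a null index, whose law is a point mass orthogonal to all other vectors.

**Lemma C.1.** *There are domains $P^a$ with the following property. For each realizable $\mathcal E$, some $g\in\mathcal G$ has all class errors at least $1/L$ on $P^a$ for $a\in\mathcal E$. For $a\notin\mathcal E$, all its margins exceed $\rho$, whatever $Q$ is.*

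*Proof.* Split the classes into two groups of size at least $\lfloor c/2\rfloor$. In $P^a$, draw $\boldsymbol z\sim\nu_a$. Class $j$ has covariate $(\boldsymbol e_j,\boldsymbol z,0)/\sqrt2$ in the first group and $(\boldsymbol e_j,0,\boldsymbol z)/\sqrt2$ in the second.

Within each group, assign $\boldsymbol w_1,\dots,\boldsymbol w_k$ to distinct classes and zero to the others. Denote the vector assigned to class $y$ by $\boldsymbol w_{(y)}$. Let $f_y$ be linear, with coefficient $\sqrt2(\frac34\boldsymbol e_y,0,\boldsymbol w_{(y)})$ in the first group and $\sqrt2(\frac34\boldsymbol e_y,\boldsymbol w_{(y)},0)$ in the second.

The true class scores $3/4$, and its rivals score the values $\langle\boldsymbol w_y,\boldsymbol z\rangle$ or zero. Thus $g=8\rho\,\omega(Q)f_y(\boldsymbol x)$ has the required margins. Its squared norm is at most $128e\rho^2(c+2\kappa)\le K\rho^2$. ∎

**Lemma C.2.** *There are families of the following kinds:*

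1. *a family of any prescribed finite size, in which every set of at most $\kappa$ indices is realizable;*
2. *a family of size $\kappa(\lfloor\log_2L\rfloor+1)$, in which every set is realizable;*
3. *a family of size at least $\kappa\log c/C$, in which every set is realizable.*

The first family plays the role of the construction of Grønlund et al. (2020). The second is a margin version of logarithmic constructions for bags and domains (Sabato & Tishby, 2012; Dwork et al., 2025). The third is a norm-constrained analogue of the logarithmic gain for unions of sets (Eisenstat & Angluin, 2007); Attias & Kontorovich (2024) give the corresponding upper bound.

*Proof.* For part 1, let $\nu_a$ be the point mass at $\boldsymbol e_a$ and take $\boldsymbol w_1=\sum_{a\in\mathcal E}\boldsymbol e_a$.

For part 2, let $\ell=\lfloor\log_2L\rfloor+1$. For $i\le\kappa$ and $a\le\ell$, let $\nu_{i,a}$ be uniform on the $2^{\ell-1}\le L$ vectors $\boldsymbol e_{i,T}$ with $a\in T\subseteq\{1,\dots,\ell\}$. Take $\boldsymbol w_1=\sum_i\boldsymbol e_{i,\mathcal E_i}$, where $\mathcal E_i=\{a:(i,a)\in\mathcal E\}$.

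For part 3, we may assume that $c$ exceeds an absolute constant, since part 1 covers bounded $c$. Let $b$ be the largest power of two with $b^{b/2+3}\le c$. Then $b$ is large and $\log c\le Cb\log b$. Put

$$M=b^{b/2+1},\qquad k=\lfloor M/6\rfloor,\qquad h=b/8,\qquad t=\lfloor h^3(\log b)/8\rfloor.$$

Let $u$ be a uniformly random polynomial of total degree at most $b/2$ on $\mathbb F_b^3$. Its restriction to an affine line is uniform among $M$ functions. There are between $b^4$ and $2b^4$ lines. Let $f(u)$ be the fraction of them on which $u$ vanishes identically, so that $Ef(u)=1/M$.

*Step 1: we show that $Ee^{tf(u)}\le1+3t/M$.* Fix $H\subset\mathbb F_b$ of size $h$. By interpolation, the values of $u$ on $H^3$ are independent and uniform. Let $Y$ count the lines $\{(x,y)\}\times\mathbb F_b$, with $(x,y)\in H^2$, on which $u$ vanishes. Then $Y$ is dominated by a binomial $(h^2,b^{-h})$ variable, and

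$$Ee^{Yh(\log b)/2}\le(1+b^{-h/2})^{h^2}\le2.$$

The affine group preserves the law of $u$ and is transitive on lines. So $f(u)$ is the average of $Y(u\circ A)/h^2$ over affine bijections $A$, and Jensen's inequality gives $Ee^{4tf(u)}\le2$.

Given two distinct lines, choose an affine form that vanishes identically on the first but not on the second. Its multiples of degree at most $b/2$ restrict to a space of dimension at least $b/2$ on the second line. Thus $u$ vanishes on both lines with probability at most $b/M^2$, and on some pair of lines with probability at most $2b^9/M^2$.

If $u$ vanishes on at most one line, then $tf(u)\le1$ and $e^{tf(u)}\le1+2tf(u)$. Hölder's inequality now gives

$$Ee^{tf(u)}\le1+2t/M+2^{1/4}(2b^9/M^2)^{3/4}\le1+3t/M.$$

*Step 2: counting unions.* Draw independent uniform lines $\ell_1,\dots,\ell_t$ and polynomials $u_0,\dots,u_k$. Let $\Gamma(u)=\{(i,u|_{\ell_i}):i\le t\}$, a subset of a ground set of size $tM$, and let $\mathcal U=\bigcup_{y=1}^k\Gamma(u_y)$. The differences $u_y-u_0$ are independent and uniform. Using $z\le e^{z-1}$,

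$$\Pr\{\Gamma(u_0)\subseteq\mathcal U\}\le E\Big\{\sum_{y=1}^kf(u_y-u_0)\Big\}^t\le e^{-t}(1+3t/M)^k\le e^{-t/2}.$$

Fix lines for which this bound holds conditionally, and put $\pi(\mathcal E)=\Pr\{\Gamma(u_0)\subseteq\mathcal E\}$. Since $\Pr(\mathcal U=\mathcal E)\le\pi(\mathcal E)^k$, the entropy of $\mathcal U$ is at least

$$-kE\log\pi(\mathcal U)\ge-k\log E\pi(\mathcal U)\ge kt/2\ge tM/14.$$

There are therefore at least $e^{tM/14}$ distinct unions. By the Sauer–Shelah lemma, a class of VC dimension $d\ge1$ on $n$ points has at most $(en/d)^d$ members. As $\log(100e)/100<1/14$, the unions shatter a set of size at least $tM/100$.

*Step 3: realization.* For a ground element $(i,\varphi)$ and a polynomial $u$, put

$$\boldsymbol z_{i,\varphi}=b^{-1/2}\sum_{x\in\ell_i}\boldsymbol e_{x,\varphi(x)},\qquad \boldsymbol w_u=b^{-1/2}\sum_{x\in\mathbb F_b^3}\boldsymbol e_{x,u(x)}.$$

Then $\|\boldsymbol z_{i,\varphi}\|=1$ and $\|\boldsymbol w_u\|^2=b^2$. Their inner product is the fraction of $\ell_i$ on which $u=\varphi$. It equals one if $(i,\varphi)\in\Gamma(u)$, and is at most $1/2$ otherwise.

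Use point masses on the shattered set. Every subset is realized with total squared norm $kb^2\le c\le\kappa$. Take $\lfloor\kappa/(kb^2)\rfloor$ orthogonal copies, adding the $y$th weight vectors across copies. The resulting family has size at least $3\kappa t/(100b^2)\ge\kappa\log c/C$. ∎

#### C.2. Proof of Theorem 2

Let $X$ be binomial with mean $\lambda$ and success probability at most $1/2$. Klein & Young (2015) show that $\Pr\{X\le(1-\varepsilon)\lambda\}\ge e^{-9\varepsilon^2\lambda}$ when $0<\varepsilon\le1/2$ and $\varepsilon^2\lambda\ge3$. Consequently,

$$\Pr\{X\le(\lambda-\sqrt{\lambda x})_+\}\ge e^{-27x}\qquad\text{for all }x\ge1.\tag{C.1}$$

For $x\le\lambda/12$, take $\varepsilon=\sqrt{3x/\lambda}$. For larger $x$, use $\Pr(X=0)\ge e^{-2\lambda}$.

*Part 1.* It suffices to match the largest of the three terms in

$$m\Delta(p)=K\log(ecL)+K\log p^{-1}+\log\delta^{-1}.$$

Let $N_0=\lceil2e^{27}\rceil$. Suppose a family has $Nd$ indices, with $N_0\le N\le1/p$, and all its $d$-subsets are realizable. Give each corresponding domain mass $p/d$, and give the remaining mass to the null domain. Put $\lambda=mp/d$ and $x=\log(N/2)/27$.

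Call one of the $Nd$ domains rare if it is drawn at most $(\lambda-\sqrt{\lambda x})_+$ times. By (C.1), the expected number of rare domains is at least $2d$. Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983), so the variance of this number is at most its mean. By the Paley–Zygmund inequality, at least $d$ domains are rare with probability at least $1/6$. Applying Lemma C.1 to $d$ of them gives

$$R_\Phi(g)=p,\qquad \hat R_\Phi^\rho(g)\le\big(p-\sqrt{pdx/m}\big)_+.\tag{C.2}$$

For the first term, use $N=N_0$ and the larger of families 2 and 3 of Lemma C.2, so that $d\ge K\log(ecL)/C$. For the second, use family 1 with $d=\kappa$ and $N=\lfloor1/p\rfloor$. If the third term is the largest, then $x=\log(\delta^{-1})/27\ge1$. Give mass $p$ to a single realizable index and the rest to the null domain. Then (C.1) gives (C.2), with $d=1$, with probability at least $\delta$.

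*Part 2.* Use a single domain in which class $j$ has covariate $(\boldsymbol e_j,\xi)/\sqrt2$, where $\xi$ is a fair sign. Let $z(Q)=\sqrt2\int x(c+1)\,dQ$. This is a linear functional of $\mu_Q$ with squared norm at most $2e$. Define

$$g((Q,\boldsymbol x),y)=\rho\,\omega(Q)\big[2\sqrt2\,x(y)+I(y=1)\{1-\sqrt2\,x(1)\}\{3-\sqrt\kappa\,z(Q)\}\big].$$

Its squared norm is at most $2\rho^2\{8ec+3e(9+2e\kappa)\}\le K\rho^2$.

Class 1 always has margin above $\rho$. Since $z(Q_j)=0$, every other class is misclassified, and $R(g)=1-1/c$. However, all empirical margins of class $j$ exceed $\rho$ when $z(\hat Q_j)\ge3/\sqrt\kappa$. Here $z(\hat Q_j)$ is the mean of $n_*$ fair signs. Applying (C.1) to the number of negative signs, with $x=1+9n_*/(2\kappa)$, shows that this event has probability at least $e^{-27x}$. ∎

#### C.3. Proof of Theorem 3

*Part 1.* We may assume $\tau+\alpha\le1$. By Lemma B.2 and Hoeffding's inequality, each source is counted in $\hat T_{\tau+\alpha/2}(g^*)$ with probability at most $\eta_{\alpha/2}$. A Chernoff bound gives, with probability at least $1-\delta/2$,

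$$\hat T_{\tau+\alpha/2}(\hat g)\le\hat T_{\tau+\alpha/2}(g^*)\le\epsilon/8+\log(2/\delta)/m\le\epsilon/4.$$

Apply Corollary 2 with $\alpha/2$ and $\delta/2$. If $T_{\tau+\alpha}(\hat g)>\epsilon$, then (7) holds at $p=\epsilon/2$, so $\epsilon/4\le C\sqrt{\epsilon\Delta(\epsilon/2)}$. This contradicts the condition on $m$ when its constant is large enough.

*Part 2.* We use label exchange, as in the lower bound of Dwork et al. (2025). Put $\ell=\lfloor\log_2\{1/(c\alpha)\}\rfloor$, $d=\kappa\ell$ and $\tau=(1-2^{1-\ell})/c$. Then $\tau+\alpha<1/c$.

Draw $\theta_1,\dots,\theta_\kappa$ independently and uniformly from $\{\pm1\}^\ell$. For $i\le\kappa$ and $a\le\ell$, define the domain $(i,a)$ as follows:

- Class 1 is uniform on the vectors $\boldsymbol e_{i,T}$ with $T\in\{\pm1\}^\ell$ and $T_a=\theta_{i,a}$.
- Class 2 is uniform on those with $T_a=-\theta_{i,a}$.
- Each class $j\ge3$ is located at $\boldsymbol e_j$.

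Each of these domains has mass $8\epsilon/d$. The remaining mass goes to a null domain in which every class $j$ is located at $\boldsymbol e_j$.

Let $f_1(\boldsymbol x)=2\langle\boldsymbol e_1+\sum_i\boldsymbol e_{i,\theta_i},\boldsymbol x\rangle$, $f_2=1$, and $f_j(\boldsymbol x)=2\langle\boldsymbol e_j,\boldsymbol x\rangle$ for $j\ge3$. The score $g^*=4\rho\,\omega(Q)f_y(\boldsymbol x)$ has squared norm at most $128e\kappa\rho^2\le K\rho^2$. Its margin exceeds $2\rho$, except on a fraction $1-2^{1-\ell}$ of class 1 in the non-null domains. Hence $\mathscr P$ is $\tau$-feasible.

Changing the sign $\theta_{i,a}$ exchanges the laws of the extended covariates of classes 1 and 2 in domain $(i,a)$, under either convention for $Q_j$. It changes no other domain. For any classifier, the average errors in the two versions sum to at least $2/c$. So at least one of the two signs gives error above $\tau+\alpha$.

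For large $C_0$ we have $m\le d/(64\epsilon)$. By Markov's inequality, at least $d/2$ non-null domains are unobserved with probability at least $3/4$. Given the source domains, their samples and the output, the signs of the unobserved domains remain independent and uniform. With conditional probability at least $1/2$, the error therefore exceeds $\tau+\alpha$ on at least $d/4$ domains, whose total mass is at least $2\epsilon$. The failure probability, averaged over $\theta$, is at least $3/8$, so the same holds for some fixed $\theta$. ∎
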